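\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\QQ{\mathbb Q}\def\RR{\mathbb R}
\def\Sp{\mathbb S}\def\KK{\mathbb K}
\def\HH{\mathcal H}\def\E{\mathcal E}\def\F{\mathcal F}\def\LL{\mathfrak L}
\def\Ent{\operatorname{Ent}}\def\dist{\operatorname{dist}}\def\tr{\operatorname{tr}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\textbf{Global Convergence and Online Inference for Dropout in Two-Layer Networks from Every Initialization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic gradient descent (SGD) with Bernoulli dropout for nonparametric regression with a two-layer network. The hidden weights have unit length, the activation is analytic, and the covariates have a slowly varying density on a sphere. The retaining probability and the learning rate $\alpha$ are fixed, and there is no weight decay or added noise. We prove that the dropout masks make the training converge globally. From every initialization, and uniformly over all sufficiently long horizons, a large network has average excess risk $O(\alpha)$, and the Ruppert-Polyak average of its predictions is consistent, with no bias from $\alpha$. Marginalizing the masks cannot explain this, because the marginalized loss can have strict spurious local minima at every width. We further show that the iterates are locally described by a stationary linear recursion with an injective kernel. As a consequence, batch means give asymptotically exact confidence intervals for linear functionals of the true regression function. The main tool is an entropy inequality for the distribution of the hidden units.
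\end{abstract}

\noindent\textbf{\textit{Keywords:}} stochastic gradient descent, dropout, implicit regularization, neural networks, entropy, online inference

\section{Introduction}

Dropout was designed to keep the hidden units of a neural network from co-adapting (Srivastava et al., 2014). Most of its theory averages the loss over the masks and studies the resulting penalty. Experiments by Wei, Kakade and Ma (2020) show that the randomness of the masks has a further, implicit effect, which this averaging removes.

In linear regression, the iterates with random masks are well understood. Clara, Langer and Schmidt-Hieber (2024) analyzed their first two moments. Li, Schmidt-Hieber and Wu (2024) proved that, at a constant learning rate, they forget their initialization and satisfy central limit theorems (CLT) that permit online inference. One observation in that work is the starting point of ours: dropout makes the recursion contract even when the Gram matrix is singular.

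A linear model, however, has no hidden units. In a network, the Gram matrix is replaced by a tangent kernel that changes during training. This kernel degenerates when the units cluster, and the loss then has spurious local minima. We ask whether dropout also repairs this singularity, so that the training forgets any initialization, finds the regression function, and supports inference. We answer these questions affirmatively for a class of two-layer networks.

\textit{Contributions.} The results hold for every retaining probability $p\in(0,1)$ and every learning rate $\alpha$ below a threshold that does not depend on the size of the network.
\begin{itemize}
\item[(1)] The masks raise the entropy of the distribution of the hidden units, and the gradient steps cannot undo this. The units therefore spread out from any starting point (Theorem~\ref{thm_spread}).
\item[(2)] From every initialization, the average excess risk is $O(\alpha)$ and the averaged prediction is consistent (Theorem~\ref{thm_global}). If the target is a mixture of units, excess risk $\varepsilon$ is reached with width and sample size $\exp(O(\log^2(1/\varepsilon)))$. Both are polynomial in $1/\varepsilon$ for polynomial activations.
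\item[(3)] The effect is implicit. For a uniform design the dropout penalty is constant, and SGD on the marginalized loss can fail forever (Proposition~\ref{prop_trap}).
\item[(4)] After a burn-in, the predictions follow a stationary linear SGD recursion (Theorem~\ref{thm_linear}). This yields a CLT and online confidence intervals centered at the true regression function (Theorem~\ref{thm_clt} and Corollary~\ref{cor_ci}).
\end{itemize}
The setting has limitations. The output weights are fixed, ReLU is excluded, the design density must vary slowly, and the constants depend on the dimension. The output scale is large, and we claim no statistical advantage over kernel methods.

Section~\ref{sec_model} describes the algorithm, Section~\ref{sec_global} establishes global convergence, and Section~\ref{sec_inference} treats inference. The proofs are in the Appendix.

\subsection{Background}

\textbf{Dropout in networks.} Mianjy and Arora (2020) bounded the classification error of dropout for two-layer ReLU networks with fixed output signs. They use a Gaussian initialization, and their weights remain close to it. Chizat, Marion and Yesbay (2025) identified the infinite-width limits of dropout on finite horizons. Recursion \eqref{eq_mf} below is the online analogue of their discrete-time jump process, and our results concern its long-time behavior.

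\noindent\textbf{Global convergence.} Lazy training (Chizat, Oyallon and Bach, 2019) requires a non-degenerate kernel at initialization. The mean-field results of Chizat and Bach (2018) and Petit, Poon and Peyr\'e (2026) require a well-spread initialization and assume that the flow converges. Chizat et al.\ (2026) proved local rates for networks on the sphere, and point out the additional difficulty caused by units of two signs. With injected Gaussian noise there are global rates (Chizat, 2022; Nitanda, Wu and Suzuki, 2022), based on log-Sobolev bounds that are exponentially small in the inverse temperature. Tsipory et al.\ (2026) avoid such bounds for noisy training through the second law of thermodynamics, which is close in spirit to our use of entropy. Here the initial distribution may be a point mass, and the only noise that differs between units is a Bernoulli mask.

\noindent\textbf{Inference with SGD.} For non-quadratic losses, averaged SGD with a constant learning rate generally has a bias of order $\alpha$ (Dieuleveut, Durmus and Bach, 2020). The CLT of Yu et al.\ (2021) for non-convex losses is accordingly centered at the stationary mean. Babichev and Bach (2018) proposed averaging predictions rather than parameters in generalized linear models. For kernel least squares, which is convex, see Dieuleveut and Bach (2016) on estimation and Liu, Shang and Yang (2023) on inference. We are not aware of earlier confidence intervals for the true regression function from a non-convex network trained at a constant learning rate from an arbitrary point.

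\subsection{Notation}

Let $\Sp$ be the unit sphere in $\RR^d$, $d\ge2$, with uniform probability measure $\lambda$, geodesic distance $\dist$, gradient $\nabla$ and Laplacian $\Delta$. The Euclidean norm is $|\cdot|$. For a random covariate $x$, put $\langle g,h\rangle=\EE[g(x)h(x)]$ and $\|h\|^2=\langle h,h\rangle$. The norm of $L^2(\lambda)$ is $\|\cdot\|_\lambda$. The image of a measure $\mu$ under $T$ is $T_\#\mu$. For a probability density $\nu$ with respect to $\lambda$, set $\Ent(\nu)=\int\nu\log\nu\,d\lambda\ge0$. This quantity is small when $\nu$ is spread out.

Positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ may depend on $d$, $p$, the activation and the distribution of the data. They never depend on the learning rate, the scale $s$, the width $m$, the time or the initialization.

\section{Dropout Regularization in Two-Layer Networks}\label{sec_model}

We observe i.i.d.\ pairs $(x_k,y_k)\in\Sp\times\RR$ with $y_k=f^*(x_k)+\epsilon_k$. Given an activation $\sigma$, write $\phi_x(w)=\sigma(w^\top x)$. Let the width $m$ be even, and fix signs $a_j=\pm1$, half of which are positive. For weights $W=(w_1,\ldots,w_m)\in\Sp^m$ and an output scale $s$, the network and its masked version are
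\[
f_W(x)=\frac sm\sum_{j=1}^m a_j\phi_x(w_j),\qquad
f_{W,D}(x)=\frac s{pm}\sum_{j=1}^m D_{jj}\,a_j\phi_x(w_j).
\]
The dropout matrix $D$ is diagonal with i.i.d.\ Bernoulli$(p)$ entries, and $p\in(0,1)$ is fixed.

Each iteration draws a new matrix $D_k$, takes a gradient step of size $\alpha m/s^2$ on $(y_k-f_{W,D_k}(x_k))^2/2$, and normalizes the weights. With
\[
\delta=\frac{\alpha}{ps},\qquad T_{x,t}(w)=\frac{w+t\nabla\phi_x(w)}{|w+t\nabla\phi_x(w)|},
\]
the recursion reads
\begin{equation}\label{eq_sgd}
r_k=y_k-f_{W_{k-1},D_k}(x_k),\qquad
w_{k,j}=\begin{cases}T_{x_k,\,a_j\delta r_k}(w_{k-1,j}),&D_{k,jj}=1,\\ w_{k-1,j},&D_{k,jj}=0.\end{cases}
\end{equation}
One step changes the prediction by an amount of order $\alpha r_k$ for all $s$ and $m$; see \eqref{eq_taylor}. Thus $\alpha$ plays the same role as the constant learning rate of a linear model. We write $f_k=f_{W_k}$.

Let $\HH\subset L^2(\lambda)$ be the closed span of the functions $x\mapsto\phi_x(w)-\phi_x(w')$, equipped with $\langle\cdot,\cdot\rangle$. Its elements have $\lambda$-mean zero. By the Funk-Hecke formula, $\HH$ is spanned by the spherical harmonics of those positive degrees at which $\sigma$ has a nonzero Gegenbauer coefficient. If none of these coefficients vanishes, as for $\sigma=\exp$, then $\HH$ contains every centered square-integrable function.

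\begin{assumption}[Data]\label{asm_data}
The covariate has a positive $C^1$ density $\rho$ with respect to $\lambda$, and $\max|\nabla\rho|<\sqrt{d-1}\,\min\rho$. The noise is independent of the covariate, with $\EE\epsilon=0$, $\EE\epsilon^2=1$ and $\EE|\epsilon|^3<\infty$. It has a density $e^{-U}$, where $U\in C^2(\RR)$ and $U''$ is bounded.
\end{assumption}

\begin{assumption}[Activation and target]\label{asm_net}
The function $\sigma$ is non-constant and real analytic on an open interval containing $[-1,1]$, and $f^*\in\HH\cap C^2(\Sp)$.
\end{assumption}

Both assumptions are in force throughout. They cover Gaussian noise and the tanh, softplus and GELU activations. We call $(s,m,W_0)$ \textit{admissible} if $s$ is a positive integer and $m\ge s^{11}$ is even. No condition is placed on $W_0\in\Sp^m$. We have not optimized the exponents.

Marginalizing the masks gives
\begin{equation}\label{eq_marginal}
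\EE\big(y-f_{W,D}(x)\big)^2=1+\|f_W-f^*\|^2+\frac{(1-p)s^2}{pm^2}\sum_{j=1}^m\EE\,\sigma(w_j^\top x)^2 .
\end{equation}
For a uniform design, the last term does not depend on $W$. There is then no explicit regularization, and the problem remains non-convex however wide the network is.

\begin{proposition}[Failure of marginalized dropout]\label{prop_trap}
Let $d=2$, identify points of $\Sp$ with angles, and take $\rho=1$, $\sigma(u)=2u^2+u-1$ and $f^*(x)=\sin2x$.
\begin{itemize}
\item[(i)] For all large $s$ and every even $m$, the loss \eqref{eq_marginal} has a strict local minimum whose excess risk $\|f_W-f^*\|^2$ tends to $1/10$ as $s\to\infty$.
\item[(ii)] Started at this point, SGD without masks satisfies $\|f_k-f^*\|^2\ge1/10$ for all $k$. This holds for every learning rate, and for both the plain and the marginalized loss.
\end{itemize}
\end{proposition}

\section{Asymptotic Properties of Dropout in SGD}\label{sec_global}

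We first show that the masks spread the hidden units. We then deduce that the tangent kernel is non-degenerate, which forces the averaged residual to vanish.

\subsection{Entropy of the Hidden Units}

Let $\mu_0^\pm$ be the empirical distribution of the initial weights with sign $\pm$, and define
\begin{equation}\label{eq_mf}
\mu_k^\pm=(1-p)\mu_{k-1}^\pm+p\,(T_{x_k,\pm\delta r_k})_\#\mu_{k-1}^\pm,\qquad
F_k(x)=\frac s2\int\phi_x\,d(\mu_k^+-\mu_k^-).
\end{equation}
Let $\PP$ be the law of the algorithm \eqref{eq_sgd}. Let $\QQ$ be the law obtained by using the residual $r_k=y_k-F_{k-1}(x_k)$ instead, in both \eqref{eq_sgd} and \eqref{eq_mf}. Under the two laws, $W_k$ and $\mu_k^\pm$ are the same functions of $(x_l,D_l,r_l)_{l\le k}$. Put
\[
\mu_k=\frac{\mu_k^++\mu_k^-}2,\qquad e_k=F_k-f^*\in\HH,\qquad \bar e_N=\frac1N\sum_{k=0}^{N-1}e_k .
\]

\begin{lemma}[Mean-field approximation]\label{lemma_mf}
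Let $(s,m,W_0)$ be admissible. The laws of $(x_k,D_k,r_k)_{k\le2s^3}$ under $\PP$ and $\QQ$ differ by at most $Cs^{-3}$ in total variation. Under $\QQ$, given $(x_k,r_k)_{k\ge1}$, the units are independent, and $\mu_k^\pm$ is the average law of those with sign $\pm$. In particular, $\EE_\QQ\|f_k-F_k\|^2\le Cs^2/m$.
\end{lemma}

The measures $\mu_k^\pm$ are discrete, so we smooth them at the scale $\delta$ of a single step. Let
\[
\kappa(w,u)=c_\delta^2\big(1-|w-u|^2/\delta^2\big)_+^2,\qquad \kappa\mu(u)=\int\kappa(w,u)\,\mu(dw),
\]
where $c_\delta^2\asymp\delta^{1-d}$ makes $\kappa(w,\cdot)$ a probability density. For $g\in L^2(\lambda)$ and a uniformly distributed orthonormal pair $(u,v)$, set
\[
\Omega_g(\theta)=\EE\big(g(u\cos\theta+v\sin\theta)-g(u)\big)^2,\qquad \E(g)=\sup_{|\theta|\le\delta}\Omega_g(\theta).
\]
The quantity $I_k=\delta^{-2}\sum_\pm\E\big((\kappa\mu_k^\pm)^{1/2}\big)$ is a discrete Fisher information. It is large when the units cluster.

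Two effects compete in \eqref{eq_mf}. Mixing a measure with a shifted copy lowers $\Ent$ by strict convexity, and this needs $p<1$. The transport changes $\Ent$ through its Jacobian, that is, through $\Delta\phi_x$. Since
\begin{equation}\label{eq_sym}
\Delta_w\sigma(w^\top x)=\Delta_x\sigma(w^\top x),
\end{equation}
the contributions of the two signs add up to a multiple of $\Delta F_k$, which can be integrated by parts in $x$. A similar cancellation between two species underlies the entropy method for drift-diffusion equations (Gasser et al., 2001).

\begin{lemma}[Entropy inequality]\label{lemma_entropy}
There is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, $s\ge\alpha^{-3}$, $N\ge s^3$ and any $\mu_0^\pm$,
\begin{equation}\label{eq_entropy}
\frac1N\sum_{k=0}^{N-1}\EE_\QQ\big[\|\nabla e_k\|_\lambda^2+\alpha I_k\big]\le C\alpha+C\big|\EE_\QQ\langle\bar e_N,\Delta f^*\rangle\big| .
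\end{equation}
Moreover, the left-hand side is bounded by a constant.
\end{lemma}

From now on, $0<\alpha\le\alpha_0$, where $\alpha_0\le\min(p,1/3)$ is a sufficiently small constant.

\begin{theorem}[No co-adaptation]\label{thm_spread}
Let $(s,m,W_0)$ be admissible, $s\ge\alpha^{-3}$ and $n\ge s^3$. For every $\varrho\in[\delta,1]$,
\[
\frac1n\sum_{k=0}^{n-1}\EE\Big[\sup_{u\in\Sp}\frac{\#\{j:|w_{k,j}-u|\le\varrho\}}m\Big]\le\frac{C\sqrt\varrho}{\alpha}.
\]
\end{theorem}

If the units start at a common point, most of them therefore travel a distance that does not vanish as $s\to\infty$. A linearization at $W_0$ cannot describe this motion.

\subsection{Ruppert-Polyak Averaging of the Predictions}

A probability measure $\mu$ on $\Sp$ defines the tangent kernel and its integral operator,
\[
K_\mu(x,x')=\int\nabla\phi_x^\top\nabla\phi_{x'}\,d\mu,\qquad \KK_\mu h=\EE[h(x)K_\mu(x,\cdot)].
\]
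Note that $K_\mu(x,\cdot)\in\HH$. For all real $t$, we have $|T_{x,t}(w)-w|\le C|t|$ and $\phi_{x'}\circ T_{x,t}=\phi_{x'}+t\nabla\phi_x^\top\nabla\phi_{x'}+O(t^2)$. Hence \eqref{eq_mf} gives
\begin{equation}\label{eq_taylor}
\big\|e_k-e_{k-1}-\alpha r_kK_{\mu_{k-1}}(x_k,\cdot)\big\|_\infty\le\frac{C\alpha^2r_k^2}s,\qquad
\|K_{\mu_k}-K_{\mu_{k-1}}\|_\infty\le\frac{C\alpha|r_k|}s .
\end{equation}
For $h\in\HH$, let $V_h(w)=\EE[h(x)\phi_x(w)]$ and $\|h\|_*=\max|\nabla V_h|$. Then $\|h\|_*\le C\|h\|$ and $\langle h,\KK_\mu h\rangle=\int|\nabla V_h|^2d\mu$. If $V_h$ is constant, then $h$ is orthogonal to $\HH$, so $\|\cdot\|_*$ is a norm on $\HH$. Set
\[
\ell(\eta)=\begin{cases}\log(1/\eta),&\text{if $\sigma$ is a polynomial},\\ \log^2(1/\eta),&\text{otherwise}.\end{cases}
\]

\begin{lemma}[Non-degeneracy of the kernel]\label{lemma_kernel}
There is a constant $C_1$ with the following property. Let $0<\eta\le1/3$ and $\delta\le e^{-2C_1\ell(\eta)}$, and suppose that $\E(\sqrt{\kappa\mu})\le\delta^2/\eta^2$. Then every $h\in\HH$ with $\|h\|\le1/\eta$ and $\|h\|_*\ge\eta$ satisfies $\langle h,\KK_\mu h\rangle\ge e^{-C_1\ell(\eta)}$.
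\end{lemma}

We can now state the main result. Let $\bar f_n=n^{-1}\sum_{k=0}^{n-1}f_k$, and define the worst-case errors
\[
B(s,\alpha)=\sup\,\EE\|\bar f_n-f^*\|,\qquad R(s,\alpha)=\sup\,\frac1n\sum_{k=0}^{n-1}\EE\|f_k-f^*\|^2 .
\]
Both suprema run over all even $m\ge s^{11}$, all $W_0\in\Sp^m$ and all $n\ge s^3$.

\begin{theorem}[Global convergence of SGD dropout]\label{thm_global}
For every fixed $\alpha\in(0,\alpha_0]$, the following statements hold.
\begin{itemize}
\item[(i)] $\lim_{s\to\infty}B(s,\alpha)=0$ and $\limsup_{s\to\infty}R(s,\alpha)\le C\alpha$.
\item[(ii)] If $f^*(x)=\int\phi_x\,d\psi$ for a finite signed measure $\psi$, then $R(s,\alpha)\le C\alpha$ for all $s\ge e^{C\ell(\alpha)}$.
\item[(iii)] If $\sigma$ is a polynomial, then (ii) applies to every $f^*\in\HH$, and $B(s,\alpha)\le Cs^{-c}$ for all $s\ge\alpha^{-C}$.
\end{itemize}
\end{theorem}

The theorem applies in particular to the local minimum of Proposition~\ref{prop_trap}. It needs no early stopping, and so it also describes the stationary regime.

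\begin{corollary}[Stationary distribution]\label{cor_stat}
For all $s$ and $m$, the chain $(W_k)$ has a unique stationary distribution $\pi_{s,m}$, and it converges to it geometrically in total variation from every initialization. Uniformly over even $m\ge s^{11}$, as $s\to\infty$,
\[
\Big\|\int f_W\,\pi_{s,m}(dW)-f^*\Big\|\to0,\qquad \int\|f_W-f^*\|^2\,\pi_{s,m}(dW)\le C\alpha+o(1).
\]
\end{corollary}

\section{Online Inference for the Regression Function}\label{sec_inference}

Fix $\alpha\in(0,\alpha_0]$. We discard a burn-in of length $\tau$, drawn uniformly from $\{0,\ldots,s^3-1\}$ and independently of everything else. Since $W_0$ is arbitrary, any fixed number of iterations may precede it. Let $\hat\mu_k$ be the empirical distribution of $w_{k,1},\ldots,w_{k,m}$. Probability measures on $\Sp$ carry the weak topology.

\begin{theorem}[Stationary linear limit]\label{thm_linear}
Along every admissible sequence with $s\to\infty$, the laws of $(\hat\mu_\tau,f_\tau-f^*)$ are tight. The set $\LL$ of all their limit points is compact. Along a sequence with limit $\mathcal L\in\LL$, the $\HH$-valued process $(f_{\tau+k}-f^*)_{k\ge0}$ converges in finite-dimensional distributions to
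\begin{equation}\label{eq_linear}
e_k^\circ=e_{k-1}^\circ+\alpha\big(\epsilon_k-e_{k-1}^\circ(x_k)\big)K_\mu(x_k,\cdot),
\end{equation}
where $(\mu,e_0^\circ)\sim\mathcal L$ is independent of $(x_k,\epsilon_k)_{k\ge1}$. The sequence $(\mu,e_k^\circ)_{k\ge0}$ is stationary, and $\KK_\mu$ is almost surely injective on $\HH$.
\end{theorem}

Equation \eqref{eq_linear} is an infinite-dimensional version of the autoregression with random coefficients in Li, Schmidt-Hieber and Wu (2024). Its kernel is random and is produced by the training itself.

Fix a nonzero $h\in\HH$ and an integer $b\ge2$. Consider the blocks $B_i=\{(i-1)n+1,\ldots,in\}$ for $1\le i\le b$.

\begin{theorem}[CLT of averaged predictions]\label{thm_clt}
For each $\mathcal L\in\LL$ there is a function $\Sigma$ of $\mu$ with $\|h\|^2\le\Sigma\le(1+C\alpha)\|h\|^2$ such that
\[
\Big(\frac1{\sqrt{n\Sigma}}\sum_{k\in B_i}\langle e_k^\circ,h\rangle\Big)_{i\le b}\Rightarrow\mathcal N(0,\mathrm{Id}_b),\qquad\text{as }n\to\infty .
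\]
The convergence is uniform, in the sense that $\mathcal L\in\LL$ may vary with $n$.
\end{theorem}

No smoothness is required of $h$. The parameter $\vartheta^*=\langle f^*,h\rangle$ can thus be any nonzero continuous linear functional on $\HH$, evaluated at $f^*$. Examples are integrals with respect to $\lambda$ over subsets of $\Sp$, which can be computed without knowing $\rho$. For polynomial $\sigma$, point values are included as well.

Define the batch means and their summaries by
\[
\hat\vartheta_i=\frac1n\sum_{k\in B_i}\langle f_{\tau+k},h\rangle,\qquad
\hat\vartheta=\frac1b\sum_{i=1}^b\hat\vartheta_i,\qquad
S^2=\frac1{b-1}\sum_{i=1}^b(\hat\vartheta_i-\hat\vartheta)^2 .
\]
They require only $b$ running sums. As in the method of standardized time series (Glynn and Iglehart, 1990), let $\mathrm{CI}_{\omega,n}$ have endpoints $\hat\vartheta\pm t_{b-1,1-\omega/2}\,S/\sqrt b$, with the quantile of Student's distribution.

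\begin{corollary}[Asymptotic coverage]\label{cor_ci}
For every $\omega\in(0,1)$,
\[
\lim_{n\to\infty}\ \limsup_{s\to\infty}\ \sup_{m\ge s^{11},\,W_0}\big|\PP(\vartheta^*\in\mathrm{CI}_{\omega,n})-(1-\omega)\big|=0 .
\]
\end{corollary}

The order of the limits means that the network must be large relative to the averaging window. We do not quantify this relation.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Babichev, D. and Bach, F. (2018). Constant step size stochastic gradient descent for probabilistic modeling. arXiv:1804.05567.

Chizat, L. (2022). Mean-field Langevin dynamics: exponential convergence and annealing. \textit{Trans. Mach. Learn. Res.}

Chizat, L. and Bach, F. (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. \textit{NeurIPS}.

Chizat, L., Colombo, M., Colombo, R. and Fern\'andez-Real, X. (2026). Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

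Chizat, L., Marion, P. and Yesbay, Y. (2025). Phase diagram of dropout for two-layer neural networks in the mean-field regime. arXiv:2510.07554.

Chizat, L., Oyallon, E. and Bach, F. (2019). On lazy training in differentiable programming. \textit{NeurIPS}.

Clara, G., Langer, S. and Schmidt-Hieber, J. (2024). Dropout regularization versus $\ell_2$-penalization in the linear model. \textit{J. Mach. Learn. Res.} 25.

Dieuleveut, A. and Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. \textit{Ann. Statist.} 44.

Dieuleveut, A., Durmus, A. and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. \textit{Ann. Statist.} 48.

DiPerna, R. and Lions, P.-L. (1989). Ordinary differential equations, transport theory and Sobolev spaces. \textit{Invent. Math.} 98.

Gasser, I., Levermore, C. D., Markowich, P. and Schmeiser, C. (2001). The initial time layer problem and the quasineutral limit in the semiconductor drift-diffusion model. \textit{European J. Appl. Math.} 12.

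Glynn, P. and Iglehart, D. (1990). Simulation output analysis using standardized time series. \textit{Math. Oper. Res.} 15.

Hall, P. and Heyde, C. (1980). \textit{Martingale Limit Theory and Its Application}. Academic Press.

Jabir, J.-F. (2019). Rate of propagation of chaos for diffusive stochastic particle systems via Girsanov transformation. arXiv preprint.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \textit{Comm. Math. Phys.} 104.

Lacker, D. (2018). On a strong form of propagation of chaos for McKean-Vlasov equations. \textit{Electron. Commun. Probab.} 23.

Li, J., Schmidt-Hieber, J. and Wu, W. B. (2024). Asymptotics of stochastic gradient descent with dropout regularization in linear models. arXiv:2409.07434.

Liu, M., Shang, Z. and Yang, Y. (2023). Scalable statistical inference in non-parametric least squares. arXiv:2310.00881.

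Mianjy, P. and Arora, R. (2020). On convergence and generalization of dropout training. \textit{NeurIPS}.

Nitanda, A., Wu, D. and Suzuki, T. (2022). Convex analysis of the mean field Langevin dynamics. \textit{AISTATS}.

Petit, R., Poon, C. and Peyr\'e, G. (2026). On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.

Srivastava, N., Hinton, G., Krizhevsky, A., Sutskever, I. and Salakhutdinov, R. (2014). Dropout: a simple way to prevent neural networks from overfitting. \textit{J. Mach. Learn. Res.} 15.

Tsipory, M., Gaash, O., Harel, I., Srebro, N. and Soudry, D. (2026). Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.

Wei, C., Kakade, S. and Ma, T. (2020). The implicit and explicit regularization effects of dropout. \textit{ICML}.

Yu, L., Balasubramanian, K., Volgushev, S. and Erdogdu, M. (2021). An analysis of constant step size SGD in the non-convex regime: asymptotic normality and bias. \textit{NeurIPS}.
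\par\endgroup

\appendix

\section{Auxiliary Lemmas}

The map $T_{x,t}(w)$ is smooth in all arguments. At $t=0$ it is the identity and has $t$-derivative $\nabla\phi_x$. Hence there is $t_0\in(0,1]$ such that, for $|t|\le t_0$, the map $T=T_{x,t}$ is a diffeomorphism of $\Sp$, the map $T-\mathrm{id}$ has Euclidean Lipschitz constant at most $C|t|\le1/2$, and the Jacobian $J$ of $T$ satisfies
\begin{equation}\label{eq_jac}
\log J=t\Delta\phi_x+O(t^2).
\end{equation}
The point $T_{x,t}(w)$ lies on the great circle through $w$ and $x$, at signed distance $\arctan(t|\nabla\phi_x(w)|)$ from $w$. Also $|\nabla\phi_x(w)|=|\sigma'(\cos\theta)|\sin\theta$ for $\theta=\dist(w,x)$. After decreasing $t_0$, we can therefore fix an interval $\Theta\subset(0,\pi)$ of positive length such that
\begin{equation}\label{eq_theta}
|t|\le t_0\ \text{ and }\ \dist(T_{x,t}(w),x)\in\Theta\quad\Longrightarrow\quad|\nabla\phi_x(w)|\ge c .
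\end{equation}
In this section we assume $\delta\le\min(t_0/2,1/10)$. This holds for $s\ge\alpha^{-3}$ if $\alpha_0$ is small.

\begin{lemma}[Modulus of continuity]\label{lemma_modulus}
For each fixed $a\in(0,10]$,
\begin{equation}\label{eq_equiv}
\E(g)\asymp\frac1\delta\int_0^{a\delta}\Omega_g(\theta)\,d\theta\asymp\delta^{1-d}\iint_{\dist(u,u')\le a\delta}\big(g(u)-g(u')\big)^2\lambda(du)\lambda(du').
\end{equation}
If $\|g\|_\lambda=1$, then every Borel set $Y\subset\Sp$ satisfies
\begin{equation}\label{eq_smallsets}
\int_Yg^2\,d\lambda\le C\big(1+\E(g)/\delta^2\big)\big(\lambda(Y)^{1/d}+\delta^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Rotating the pair $(u,v)$ in its own plane preserves its law. Thus $\sqrt{\Omega_g}$ is even and subadditive. The double integral in \eqref{eq_equiv} is a constant multiple of $\int_0^{a\delta}\Omega_g(\theta)\sin^{d-2}\theta\,d\theta$. Subadditivity shows that the last two expressions in \eqref{eq_equiv} are at most $C\E(g)$.

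Conversely, let $0\le\theta\le a\delta/4$, and average the inequality $\Omega_g(\theta)\le2\Omega_g(\theta')+2\Omega_g(\theta+\theta')$ over $\theta'\in[a\delta/4,a\delta/2]$. This bounds $\Omega_g(\theta)$ by $C\delta^{-1}\int_{a\delta/4}^{a\delta}\Omega_g$, and hence by a multiple of either expression. Subadditivity extends the bound to $\theta\le\delta$.

For \eqref{eq_smallsets}, let $\tilde g(u)=\int\kappa(u,u')g(u')\lambda(du')$. We have $|\nabla_u\kappa|\le C\delta^{-d}$ and $\int\nabla_u\kappa(u,u')\lambda(du')=0$. The Cauchy-Schwarz inequality and \eqref{eq_equiv} give
\[
\|g-\tilde g\|_\lambda^2\le C\E(g),\qquad\|\nabla\tilde g\|_\lambda^2\le C\E(g)/\delta^2 .
\]
By the Sobolev embedding $H^1(\Sp)\subset L^{2d/(d-1)}(\lambda)$ and H\"older's inequality, $\int_Y\tilde g^2d\lambda\le C(1+\E(g)/\delta^2)\lambda(Y)^{1/d}$. Now use $g^2\le2\tilde g^2+2(g-\tilde g)^2$.
\end{proof}

The next proof bounds a commutator between smoothing and transport, in the spirit of DiPerna and Lions (1989). Its error is measured by the same quantity $\E(g)$ that the masks dissipate.

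\begin{lemma}[One step of the entropy]\label{lemma_step}
Let $\mu$ be a probability measure on $\Sp$, and let $T=T_{x,t}$ with $|t|\le t_0$. Put $\mu'=(1-p)\mu+pT_\#\mu$ and $g=\sqrt{\kappa\mu}$. Then
\[
\Ent(\kappa\mu')-\Ent(\kappa\mu)\le-pt\int\Delta\phi_x\,d\mu-c\|g\circ T-g\|_\lambda^2+C|t|\sqrt{\E(g)}+C(t^2+\delta^2).
\]
\end{lemma}

\begin{proof}
Let $\nu=\kappa\mu$. Let $\nu_1$ be the density of $T_\#(\nu\lambda)$, and let $\nu_2=\kappa(T_\#\mu)$. Then $\nu_i=\int k_i(w,\cdot)\mu(dw)$, where
\[
k_1(w,Tu)=\kappa(w,u)/J(u),\qquad k_2(w,Tu)=\kappa(Tw,Tu).
\]

\textbf{Step 1: the two kernels are close.} We have $|Tw-Tu|^2=(1+O(t))|w-u|^2$ and $J=1+O(t)$. Therefore $\sqrt{\kappa(Tw,Tu)J(u)}-\sqrt{\kappa(w,u)}$ is $O(|t|c_\delta)$, and it vanishes for $|w-u|>2\delta$. After integration,
\begin{equation}\label{eq_hell}
\sup_w\big\|\sqrt{k_2(w,\cdot)}-\sqrt{k_1(w,\cdot)}\big\|_\lambda^2\le Ct^2,\qquad\|\sqrt{\nu_2}-\sqrt{\nu_1}\|_\lambda^2\le Ct^2 .
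\end{equation}
The second bound follows from the first by joint convexity of the squared Hellinger distance.

\textbf{Step 2: the two entropies are close.} For $z_1,z_2\ge0$,
\[
z_2\log z_2-z_1\log z_1\le(z_2-z_1)\Big(1+\log\frac{z_1+z_2}2\Big)+C(\sqrt{z_2}-\sqrt{z_1})^2 .
\]
Indeed, by homogeneity we may take $z_1=1-z$ and $z_2=1+z$ with $|z|\le1$. The left side is then $2z+O(|z|^3)$, and $(\sqrt{z_2}-\sqrt{z_1})^2\ge z^2$. With $\bar\nu=(\nu_1+\nu_2)/2$, we obtain
\[
\Ent(\nu_2)-\Ent(\nu_1)\le\int(\nu_2-\nu_1)\log\bar\nu\,d\lambda+Ct^2 .
\]
Let $\bar k=(k_1+k_2)/2$. For each $w$, the function $(k_2-k_1)(w,\cdot)$ has integral zero, and $(k_2-k_1)^2/\bar k\le4(\sqrt{k_2}-\sqrt{k_1})^2$. By the Cauchy-Schwarz inequality and \eqref{eq_hell}, the last integral is at most $C|t|\sqrt{\mathcal V}$, where
\[
\mathcal V=\int\operatorname{Var}_{\bar k(w,\cdot)}(\log\bar\nu)\,\mu(dw)
=\frac12\iint\Big(\int\bar k(w,u)\bar k(w,u')\mu(dw)\Big)\log^2\frac{\bar\nu(u)}{\bar\nu(u')}\,\lambda(du)\lambda(du').
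\]
The inner integral vanishes for $\dist(u,u')>5\delta$, and it is at most $C\delta^{1-d}\min(\bar\nu(u),\bar\nu(u'))$. Also $\min(z_1,z_2)\log^2(z_1/z_2)\le4(\sqrt{z_1}-\sqrt{z_2})^2$. Hence $\mathcal V\le C\E(\sqrt{\bar\nu})$ by \eqref{eq_equiv}.

Next, \eqref{eq_hell} gives $\E(\sqrt{\bar\nu})\le2\E(\sqrt{\nu_1})+Ct^2$. Since $\sqrt{\nu_1}\circ T=(1+O(t))g$, a change of variables in the double integral of \eqref{eq_equiv} gives $\E(\sqrt{\nu_1})\le C\E(g)+Ct^2$. Altogether,
\[
\Ent(\nu_2)\le\Ent(\nu_1)+C|t|\sqrt{\E(g)}+Ct^2 .
\]
Moreover, by \eqref{eq_jac},
\[
\Ent(\nu_1)=\Ent(\nu)-\int\nu\log J\,d\lambda=\Ent(\nu)-t\int\Delta\phi_x\,d\mu+O(t^2+|t|\delta).
\]

\textbf{Step 3: the gain from mixing.} Put $\nu'=\kappa\mu'=(1-p)\nu+p\nu_2$. The Kullback-Leibler divergence dominates the squared Hellinger distance, so
\begin{align*}
(1-p)\Ent(\nu)+p\Ent(\nu_2)-\Ent(\nu')&=(1-p)\mathrm{KL}(\nu\|\nu')+p\,\mathrm{KL}(\nu_2\|\nu')\\
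&\ge p(1-p)\|\sqrt\nu-\sqrt{\nu_2}\|_\lambda^2 .
\end{align*}
Finally, $\|\sqrt\nu-\sqrt{\nu_1}\|_\lambda=\|\sqrt J\,(g\circ T)-g\|_\lambda$. With \eqref{eq_hell}, this yields $\|\sqrt\nu-\sqrt{\nu_2}\|_\lambda^2\ge\frac12\|g\circ T-g\|_\lambda^2-Ct^2$. Combining Steps 2 and 3 proves the lemma.
\end{proof}

\begin{lemma}[Average gain]\label{lemma_gain}
Let $q$ be a measurable function on $\Sp$ with $\delta(1+|q|)\le t_0$. For either choice of sign in $t=\pm\delta(\epsilon+q(x))$ and every $g\in L^2(\lambda)$,
\[
\EE\big[\mathbf 1_{\{|\epsilon|\le1\}}\|g\circ T_{x,t}-g\|_\lambda^2\big]\ge c\,\E(g).
\]
\end{lemma}

\begin{proof}
Given $x$ and $|\epsilon|\le1$, the variable $t$ ranges over an interval $\mathcal I_x\subset[-t_0,t_0]$ of length $2\delta$. The densities of $x$ and of $\epsilon$ on $[-1,1]$ are bounded below. By the triangle inequality, the expectation is at least
\[
c\delta^{-2}\int\lambda(dx)\iint_{\mathcal I_x^2}\|g\circ T_{x,t'}-g\circ T_{x,t}\|_\lambda^2\,dt'\,dt .
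\]
Inside the norm, substitute $u=T_{x,t}(w)$. Restrict to $t$ in the middle half of $\mathcal I_x$ and to $\dist(u,x)\in\Theta$. Let $v$ be the unit tangent vector at $u$ pointing towards $x$.

By \eqref{eq_theta}, the curve $t'\mapsto T_{x,t'}(w)$ runs along the great circle through $u$ and $x$ with speed between $c$ and $C$. It passes through $u$ at $t'=t$. It therefore covers the arc $\{u\cos\theta+v\sin\theta:|\theta|\le a\delta\}$ for a constant $a\in(0,1]$. Under $\lambda\otimes\lambda$ for $(u,x)$, the pair $(u,v)$ is uniform and independent of $\dist(u,x)$. The display is thus at least $c\delta^{-1}\int_0^{a\delta}\Omega_g(\theta)d\theta$, and \eqref{eq_equiv} applies.
\end{proof}

\section{Proofs in Section~\ref{sec_model}}

\begin{proof}[Proof of Proposition~\ref{prop_trap}]
Here $\phi_x(w)=\cos(w-x)+\cos2(w-x)$. With $Z_l=(s/m)\sum_ja_je^{\mathrm ilw_j}$, the excess risk equals $(|Z_1|^2+|Z_2-\mathrm i|^2)/2$.

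(i) Take $w_j=a_ju$, and put $q_1=s\sin u$ and $q_2=s\sin2u-1$. The derivative of the excess risk in $w_j$ is $(s/m)a_j(q_1\cos u+2q_2\cos2u)$. For $u=z/s$, the bracket tends to $5z-2$ locally uniformly. Hence there is a critical point with $su\to2/5$, $q_1\to2/5$ and $q_2\to-1/5$. Its excess risk tends to $1/10$. The Hessian at this point is a positive semi-definite Gauss-Newton matrix plus the identity multiplied by
\[
\frac sm(-q_1\sin u-4q_2\sin2u)=\frac{su}m\Big(\frac65+o(1)\Big)>0 .
\]

(ii) Without masks, units with the same sign and weight receive the same update. So at all times $Z_l=(s/2)(e^{\mathrm ilw^+}-e^{\mathrm ilw^-})$ for two angles $w^\pm$. This implies $|Z_2|\le2|Z_1|$. The excess risk is therefore at least $\min_{z\ge0}(z^2+(1-2z)_+^2)/2=1/10$.
\end{proof}

\section{Proofs in Section~\ref{sec_global}}

\subsection{Proof of Lemma~\ref{lemma_mf}}

We use a change of measure, as Lacker (2018) and Jabir (2019) do for diffusions. Under $\QQ$, the sequence $(x_k,r_k)$ is independent of the masks. Given this sequence, each unit depends only on its own masks, and its law follows the linear recursion in \eqref{eq_mf}. This proves the statements about $\QQ$.

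It also shows that $Z_k=f_{W_{k-1},D_k}(x_k)-F_{k-1}(x_k)$ is conditionally a sum of $m$ independent centered terms bounded by $Cs/m$. Hoeffding's inequality gives $\EE_\QQ\exp(cmZ_k^2/s^2)\le2$.

Let $\mathcal K_k$ be the divergence of $\PP$ from $\QQ$ up to time $k$. Given the past, $x_k$ and $D_k$, the two laws of $r_k$ are translates of the noise distribution that differ by $Z_k$. Since $\EE U'(\epsilon)=0$ and $U''$ is bounded, $\EE[U(\epsilon+z)-U(\epsilon)]\le Cz^2$ for all $z$. The chain rule and the Donsker-Varadhan inequality yield
\[
\mathcal K_k-\mathcal K_{k-1}\le C\,\EE_\PP Z_k^2\le\frac{Cs^2}m(\mathcal K_{k-1}+1).
\]
Thus $\mathcal K_{2s^3}\le\exp(Cs^5/m)-1\le Cs^{-6}$. Pinsker's inequality completes the proof.\qed

\subsection{Proof of Lemma~\ref{lemma_entropy}}

We work under $\QQ$, and write $\EE_k$ for the conditional expectation given the first $k$ steps. Let $H_k=\sum_\pm\Ent(\kappa\mu_k^\pm)$, so that $0\le H_k\le C\log(1/\delta)$. The next residual is $r=\epsilon-e_k(x)$, and $\EE_kr^2=1+\|e_k\|^2$. Since $\|e_k\|_\infty\le Cs$, we have $\delta\|e_k\|_\infty\le t_0/2$ if $\alpha_0$ is small.

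On the event $\delta|\epsilon|\le t_0/2$, apply Lemma~\ref{lemma_step} to $\mu_k^\pm$ with $t=\pm\delta r$. By \eqref{eq_sym}, the two first-order terms sum to
\[
-p\delta r\int\Delta\phi_x\,d(\mu_k^+-\mu_k^-)=-\frac{2p\delta}s\,r\,\Delta F_k(x)=-\frac{2p^2\delta^2}\alpha\,r\,\Delta F_k(x).
\]
The complementary event has probability $O(\delta^3)$. It contributes $O(\delta^3\log(1/\delta))$ to $\EE_k|H_{k+1}-H_k|$ and $O(\delta^3)$ to $\EE_k|t|$. Both contributions are $O(\delta^2)$.

Lemma~\ref{lemma_gain} bounds the expected gain from below by $c\delta^2I_k$. By Young's inequality, the terms $C|t|\sqrt{\E(g)}$ are at most half of this gain plus $Ct^2$. Consequently,
\begin{equation}\label{eq_drift}
\delta^{-2}(\EE_kH_{k+1}-H_k)\le\frac{2p^2}\alpha\langle e_k,\Delta F_k\rangle-cI_k+C(1+\|e_k\|^2).
\end{equation}

The function $e_k$ has $\lambda$-mean zero, so $(d-1)\|e_k\|_\lambda^2\le\|\nabla e_k\|_\lambda^2$. Integration by parts gives
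\[
\langle e_k,\Delta e_k\rangle=-\int\big(\rho|\nabla e_k|^2+e_k\nabla e_k^\top\nabla\rho\big)d\lambda
\le-\Big(\min\rho-\frac{\max|\nabla\rho|}{\sqrt{d-1}}\Big)\|\nabla e_k\|_\lambda^2 .
\]
The bracket is positive by Assumption~\ref{asm_data}. Insert $\Delta F_k=\Delta e_k+\Delta f^*$ into \eqref{eq_drift}. For small $\alpha_0$, the term $C\|e_k\|^2$ is absorbed, and we obtain
\[
c\big(\|\nabla e_k\|_\lambda^2+\alpha I_k\big)\le\alpha\delta^{-2}(H_k-\EE_kH_{k+1})+2p^2\langle e_k,\Delta f^*\rangle+C\alpha .
\]
Take expectations and average over $k<N$. Since $1/\delta\le s^{4/3}$, we have $\delta^{-2}H_0\le Cs^3\le CN$. This proves \eqref{eq_entropy}. If $X$ denotes its left-hand side, then $X\le C+C\sqrt X$ by the Cauchy-Schwarz inequality, so $X\le C$.\qed

\subsection{Proof of Theorem~\ref{thm_spread}}

Any horizon $n\ge s^3$ splits into blocks with lengths in $[s^3,2s^3]$. Because $W_0$ is arbitrary, the Markov property reduces the claim to a single block. By Lemma~\ref{lemma_mf}, we may then work under $\QQ$ at a cost of $Cs^{-3}$.

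Choose caps $Y_i$ of radius $2\varrho$ with bounded overlap, such that every cap of radius $\varrho$ lies in one of them. Let $\hat\mu_k$ be the empirical distribution of the weights. Conditional independence gives $\sum_i\EE_\QQ(\hat\mu_k(Y_i)-\mu_k(Y_i))^2\le C/m$. Moreover, $\mu_k^\pm(Y_i)$ is at most the mass that $\kappa\mu_k^\pm$ gives to the concentric cap of radius $3\varrho$. By \eqref{eq_smallsets}, this mass is at most $C(1+I_k)\sqrt\varrho$. Lemma~\ref{lemma_entropy} now gives the claim, since $m^{-1/2}+s^{-3}\le C\sqrt\delta$.\qed

\subsection{Proof of Lemma~\ref{lemma_kernel}}

\textbf{Step 1: sublevel sets.} We use the classical argument behind Cartan's estimate. Let $G=|\nabla V_h|^2$ attain its maximum at $w_0$, so that $G(w_0)\ge\eta^2$. For a unit vector $v\perp w_0$, put $\Psi(\theta)=G(w_0\cos\theta+v\sin\theta)/G(w_0)$. The formula
\[
\nabla V_h(w)=\EE\big[h(x)\sigma'(w^\top x)\big(x-(w^\top x)w\big)\big]
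\]
shows that $\Psi$ extends holomorphically to a strip $|\operatorname{Im}\theta|<b_0$ depending only on $\sigma$, and that $|\Psi|\le C\eta^{-4}$ there. If $\sigma$ is a polynomial, then $\Psi$ is a trigonometric polynomial of bounded degree with $|\Psi|\le1$ on $\RR$, so $|\Psi|\le C$ on the strip. In both cases,
\[
\Psi(0)=1,\qquad|\Psi|\le e^M,\qquad M=C\ell(\eta)/\log(1/\eta)\ge1 .
\]

The map $z=\tanh(\pi\theta/(4b_0))$ sends the strip onto the unit disc. It sends $[0,\pi]$ onto an interval $[0,z_0]$ with $z_0<1$, and is bi-Lipschitz there. By Jensen's formula, $\Psi$ has $n_0\le CM$ zeros $z_1,\ldots,z_{n_0}$ in the disc $|z|\le(1+z_0)/2$. Divide $\Psi$ by their Blaschke product. The quotient is bounded by $e^M$, has modulus at least $1$ at the origin, and has no zeros in that disc. By Harnack's inequality, its modulus is at least $e^{-CM}$ on $[0,z_0]$.

The Blaschke product has modulus at least $2^{-n_0}\prod_{i=1}^{n_0}|z-z_i|$. By P\'olya's inequality, a monic polynomial of degree $n_0$ has modulus below $\zeta^{n_0}$ on a set of real points of length at most $4\zeta$. Hence, for $\zeta\le1/2$, we have $|\Psi|\ge\zeta^{CM}$ outside a subset of $[0,\pi]$ of length $C\zeta$. Polar coordinates around $w_0$ give
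\[
\lambda\{G<\eta^2\zeta^{CM}\}\le C\zeta .
\]

\textbf{Step 2: integration against $\mu$.} Take $\zeta=c\eta^{2d}$ with $c$ small, and let $C_1$ be large. By \eqref{eq_smallsets}, the density $\kappa\mu$ gives mass at most $1/2$ to the set in Step 1. Therefore
\[
\int G\,\kappa\mu\,d\lambda\ge\tfrac12\eta^2\zeta^{CM}\ge e^{-C\ell(\eta)} .
\]
The function $G$ has Lipschitz constant at most $C\eta^{-2}$, so $\int G\,d\mu\ge e^{-C\ell(\eta)}-C\delta\eta^{-2}$. The constants $C$ do not depend on $C_1$, and the claim follows by taking $C_1$ large.\qed

\subsection{Proof of Theorem~\ref{thm_global}}

As in the proof of Theorem~\ref{thm_spread}, it suffices to treat horizons $N\in[s^3,2s^3]$. Since $\|f_k-f^*\|\le Cs$, Lemma~\ref{lemma_mf} gives
\begin{equation}\label{eq_transfer}
\EE_\PP\|\bar f_N-f^*\|\le\EE_\QQ\|\bar e_N\|+\frac Cs,\qquad
\EE_\PP\|f_k-f^*\|^2\le2\EE_\QQ\|e_k\|^2+\frac Cs
\end{equation}
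for $k<N$. From now on we work under $\QQ$, with $s\ge\alpha^{-3}$.

\textbf{Step 1: short windows.} Let $L=\lceil\sqrt s\rceil$ and $\tilde e_l=L^{-1}\sum_{k=l}^{l+L-1}e_k$. In the next two displays, sums run over $l<k\le l+L$. By \eqref{eq_taylor},
\[
\Big\|e_{l+L}-e_l-\alpha\sum_kr_kK_{\mu_l}(x_k,\cdot)\Big\|\le\frac{C\alpha^2}s\Big(\sum_k|r_k|\Big)^2\le\frac{C\alpha^2L}s\sum_kr_k^2 .
\]
The terms $r_kK_{\mu_l}(x_k,\cdot)+\KK_{\mu_l}e_{k-1}$ are martingale differences in $\HH$, with second moments at most $C\EE r_k^2$. Dividing by $\alpha L$, we get
\[
\EE\|\KK_{\mu_l}\tilde e_l\|\le\frac{\EE\|e_l\|+\EE\|e_{l+L}\|}{\alpha L}+\frac CL\Big(\sum_k\EE r_k^2\Big)^{1/2}+\frac Cs\sum_k\EE r_k^2 .
\]
Now let $l$ be uniform on $\{0,\ldots,N-1\}$ and independent of the process. Lemma~\ref{lemma_entropy}, applied with horizon $2N$, yields
\begin{equation}\label{eq_three}
\EE\|\tilde e_l\|^2\le C,\qquad\EE I_l\le C/\alpha,\qquad\EE\|\KK_{\mu_l}\tilde e_l\|\le Cs^{-1/6}.
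\end{equation}

\textbf{Step 2: the weak norm.} Let $\eta\le\alpha$ and $s\ge e^{C_2\ell(\eta)}$, with $C_2$ large. By \eqref{eq_three}, we have $\|\tilde e_l\|\le1/\eta$ and $I_l\le\eta^{-2}$ outside an event of probability $C\eta$. Suppose that these two bounds hold and that $\|\tilde e_l\|_*\ge\eta$. Lemma~\ref{lemma_kernel}, applied to $\mu_l^+$ and $\mu_l^-$, then gives $\|\KK_{\mu_l}\tilde e_l\|\ge\eta e^{-C_1\ell(\eta)}$. By \eqref{eq_three}, this has probability at most $\eta$ when $C_2$ is large.

Thus $\QQ(\|\tilde e_l\|_*\ge\eta)\le C\eta$, and the Cauchy-Schwarz inequality gives $\EE\|\tilde e_l\|_*\le C\sqrt\eta$. The average of $\tilde e_l$ over $l$ differs from $\bar e_N$ by at most $CLs/N\le C/s$ in norm. We conclude that
\begin{equation}\label{eq_weak}
\EE\|\bar e_N\|_*\le C\sqrt\eta\qquad\text{whenever }\eta\le\alpha\text{ and }s\ge e^{C_2\ell(\eta)} .
\end{equation}

\textbf{Step 3: conclusion.} (i) The set $\{h\in\HH:\|\nabla h\|_\lambda\le1\}$ is compact in $\HH$, and $\|\cdot\|_*$ is a continuous norm. Hence, for every $\zeta>0$, there is $C_\zeta$ with $\|h\|\le\zeta\|\nabla h\|_\lambda+C_\zeta\|h\|_*$. Lemma~\ref{lemma_entropy} and \eqref{eq_weak} give $\EE\|\bar e_N\|\le C\zeta+CC_\zeta\sqrt\eta$. It follows that $\EE\|\bar e_N\|\to0$ as $s\to\infty$, uniformly in $N$ and $\mu_0^\pm$. The right-hand side of \eqref{eq_entropy} is then $C\alpha+o(1)$. Both claims follow from \eqref{eq_transfer} and the Poincar\'e inequality.

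(ii) By \eqref{eq_sym}, $\langle h,\Delta f^*\rangle=\int\Delta V_h\,d\psi$. Along great circles, $\nabla V_h$ is bounded by $\|h\|_*$ and its second derivative by $C\|h\|$. Landau's interpolation inequality gives $\|\Delta V_h\|_\infty\le C(\|h\|_*\|h\|)^{1/2}$. With $\eta=\alpha^4$ in \eqref{eq_weak}, we obtain
\[
\EE|\langle\bar e_N,\Delta f^*\rangle|\le C\big(\EE\|\bar e_N\|_*\big)^{1/2}\big(\EE\|\bar e_N\|\big)^{1/2}\le C\alpha .
\]
Since $\ell(\alpha^4)\le16\,\ell(\alpha)$, the claim follows from \eqref{eq_entropy} and \eqref{eq_transfer}.

(iii) Here $\HH$ has finite dimension. Each of its elements is a finite combination of units, and $\|\cdot\|_*$ is equivalent to $\|\cdot\|$. Take $\eta=s^{-1/C_2}$ in \eqref{eq_weak}.\qed

\subsection{Proof of Corollary~\ref{cor_stat}}

In this proof, $c'>0$ may depend on $s$, $m$ and $\alpha$. With positive probability, the mask retains only unit $j$, and no other unit moves. Given this mask and $x_k$, the variable $\delta r_k$ has a density that is bounded below on $[-1,1]$, uniformly in $W_{k-1}$ and $x_k$. Restrict to $\dist(w_{k-1,j},x_k)\in\Theta$ and use polar coordinates. Then the law of $w_{k,j}$ dominates $c'\lambda$ on a cap of fixed radius around $w_{k-1,j}$.

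After a fixed number of such steps, this law dominates $c'\lambda$ on all of $\Sp$. Treating the units in turn shows that a power of the transition kernel dominates $c'\lambda^{\otimes m}$. Doeblin's theorem gives uniqueness and geometric convergence. The two limits follow by letting $n\to\infty$ in the definitions of $B(s,\alpha)$ and $R(s,\alpha)$, and applying Theorem~\ref{thm_global}(i).\qed

\section{Proofs in Section~\ref{sec_inference}}

\subsection{Proof of Theorem~\ref{thm_linear}}

By Lemma~\ref{lemma_mf}, we may work under $\QQ$, and replace $\hat\mu_\tau$ by $\mu_\tau$ and $f_{\tau+k}-f^*$ by $e_{\tau+k}$. Lemma~\ref{lemma_entropy} gives $\EE\|\nabla e_\tau\|_\lambda^2\le C$ and $\EE I_\tau\le C/\alpha$. Hence $(\mu_\tau,e_\tau,I_\tau)$ is tight, uniformly over admissible triples with $s\ge\alpha^{-3}$. The set $\LL$ is therefore tight. It is closed by a diagonal argument, and so it is compact. Fatou's lemma gives $\EE\|e_0^\circ\|^2\le C$ for every $\mathcal L\in\LL$.

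Passing to a subsequence and using Skorokhod's representation, assume that $(\mu_\tau,e_\tau,I_\tau)\to(\mu,e_0^\circ,I)$ almost surely, with $I<\infty$. For any nonzero $h\in\HH$, choose $\eta\le1/3$ with $\|h\|\le1/\eta$, $\|h\|_*\ge\eta$ and $I<\eta^{-2}$. Lemma~\ref{lemma_kernel} applies to $\mu_\tau^\pm$ for all large $s$, and gives $\langle h,\KK_\mu h\rangle\ge e^{-C_1\ell(\eta)}$ in the limit. Thus $\KK_\mu$ is injective.

The data after time $\tau$ are i.i.d.\ and independent of the state at time $\tau$. We can therefore use the same future data for all $s$. If random functions converge in $\HH$ in probability, then so do their values at an independent covariate. Induction on $k$ in \eqref{eq_taylor} now shows that $e_{\tau+k}\to e_k^\circ$ in probability. Also $\mu_{\tau+k}\to\mu$, since a step moves mass by at most $C\delta|r_{\tau+k}|$.

Finally, the laws of $(\mu_\tau,e_\tau)$ and $(\mu_{\tau+1},e_{\tau+1})$ differ by at most $s^{-3}$ in total variation. So $(\mu,e_0^\circ)$ and $(\mu,e_1^\circ)$ have the same law, and the Markov chain \eqref{eq_linear} is stationary.\qed

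\subsection{Proof of Theorem~\ref{thm_clt}}

Extend the stationary sequence $(\mu,e_k^\circ,x_k,\epsilon_k)$ to all integers $k$, and let $(\F_k)$ be its natural filtration. In this proof, write
\[
e_k=e_k^\circ,\qquad r_k=\epsilon_k-e_{k-1}(x_k),\qquad\KK=\KK_\mu,\qquad K_x=K_\mu(x,\cdot),\qquad A=\mathrm{Id}-\alpha\KK .
\]
For small $\alpha_0$, we have $\alpha K_\mu(x,x)\le C\alpha\le1/2$ for all $\mu$ and $x$. Thus $0\le A\le\mathrm{Id}$, and $A^i\to0$ strongly by injectivity.

The functions $\mu\mapsto\|A^ih\|^2+\tr(\KK A^i)$ are bounded and continuous. Under each $\mathcal L\in\LL$, they decrease to zero almost surely. Dini's theorem on the compact set $\LL$ gives
\begin{equation}\label{eq_dini}
\beta_i:=\sup_{\mathcal L\in\LL}\EE\big[\|A^ih\|^2+\tr(\KK A^i)\big]\to0 .
\end{equation}

We have $e_k=Ae_{k-1}+\alpha\xi_k$, with martingale differences $\xi_k=r_kK_{x_k}+\KK e_{k-1}$. By stationarity, $\EE\|A^ie_{k-i}\|^2=\EE\|A^ie_0\|^2\to0$. Hence, in mean square,
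\begin{equation}\label{eq_ma}
e_k=\alpha\sum_{i\ge0}A^i\xi_{k-i}.
\end{equation}

\textbf{Step 1: pointwise variance.} Let $q(x)=\EE[e_0(x)^2\mid\mu]$, which is almost surely integrable in $x$. Define the symmetric kernel $\Gamma(x,x')=\alpha^2\sum_{i\ge0}(A^iK_x)(x')^2$. Orthogonality in \eqref{eq_ma} gives, for almost all $x'$,
\[
q(x')\le\int\Gamma(x,x')\big(1+q(x)\big)\rho(x)\,\lambda(dx).
\]
Let $(\gamma_l,u_l)$ be orthonormal eigenpairs of $\KK$. By Mercer's theorem,
\begin{equation}\label{eq_rows}
\int\Gamma(x,x')\rho(x')\lambda(dx')=\alpha^2\sum_{i\ge0}\|A^iK_x\|^2
=\sum_l\frac{\alpha\gamma_lu_l(x)^2}{2-\alpha\gamma_l}\le\alpha K_\mu(x,x)\le C\alpha\le\frac12 .
\end{equation}
The integral operator with kernel $\Gamma$ therefore has norm at most $C\alpha\le1/2$ on both $L^1(\rho\lambda)$ and $L^\infty$. Iterating the inequality for $q$ yields $q\le\min(C\alpha,1)$ almost everywhere.

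\textbf{Step 2: martingale approximation.} We use a spectral computation of the kind in Kipnis and Varadhan (1986). For $u\in\HH$ depending only on $\mu$, let
\[
M_k(u)=r_ku(x_k)+\langle e_{k-1},u\rangle .
\]
These are martingale differences, and Step 1 gives $\EE[M_k(u)^2\mid\mu]\le2\|u\|^2$. Since $\alpha\langle\xi_k,u\rangle=M_k(u-Au)$, summing \eqref{eq_ma} gives
\[
\sum_{k=1}^n\big(\langle e_k,h\rangle-M_k(h)\big)=-\sum_{i=1}^nM_{n+1-i}(A^ih)+\sum_{i\ge1}M_{1-i}\big((A^i-A^{n+i})h\big).
\]
Because $0\le A\le\mathrm{Id}$, we have $\|(A^i-A^{n+i})h\|^2\le\|A^ih\|^2-\|A^{n+i}h\|^2$, and these bounds telescope. The second moment of the display is therefore at most $4\sum_{i=1}^n\beta_i$. By \eqref{eq_dini}, this is $o(n)$ uniformly over $\LL$.

\textbf{Step 3: finite memory.} Let $e_k^{(N)}$ be the value at time $k$ of the recursion \eqref{eq_linear} restarted from zero at time $k-N$. It depends only on $\mu$ and the last $N$ observations, and
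\begin{equation}\label{eq_dom}
\|e_k^{(N)}\|_\infty\le C_N\sum_{k-N<l\le k}|\epsilon_l| .
\end{equation}
The differences $g_N=e_N-e_N^{(N)}$ satisfy $g_0=e_0$ and $g_N=g_{N-1}-\alpha g_{N-1}(x_N)K_{x_N}$. Expanding them into martingale differences gives
\[
\EE\|g_N\|^2\le\EE\|A^Ne_0\|^2+\alpha^2\sum_{l=1}^N\EE\int g_{l-1}(x)^2\|A^{N-l}K_x\|^2\rho(x)\,\lambda(dx).
\]
By \eqref{eq_ma} and Step 1, $\EE\|A^Ne_0\|^2\le2\alpha^2\sum_{i\ge N}\EE\tr(\KK^2A^{2i})\le\beta_N$. Summing over $N\le N'$ and using \eqref{eq_rows}, we obtain
\[
\sum_{N=0}^{N'}\EE\|g_N\|^2\le2\sum_{N=0}^{N'}\beta_N=o(N').
\]
Given $\mu$, $e_0$ and $x_1,\ldots,x_N$, the function $g_N$ is fixed and $e_N^{(N)}$ has mean zero. Hence $\EE g_N(x)^2\le\EE e_N(x)^2\le1$ for almost all $x$. For every $z>0$, it follows that
\[
\EE\|g_Nh\|^2\le z^2\,\EE\|g_N\|^2+\|h\mathbf 1_{\{|h|>z\}}\|^2 .
\]
Consequently, for every $\zeta>0$ there is $N_\zeta$ such that each $\mathcal L\in\LL$ admits some $N\le N_\zeta$ with
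\begin{equation}\label{eq_memory}
\EE\big\|(e_k-e_k^{(N)})h\big\|^2\le\zeta^2\qquad\text{for all }k .
\end{equation}

\textbf{Step 4: the martingale CLT.} The conditional variances are
\[
v_k=\EE[M_{k+1}(h)^2\mid\F_k]=\|h\|^2+\operatorname{Var}_x\big(e_k(x)h(x)\big).
\]
Set $\Sigma=\EE[v_0\mid\mu]$. Step 1 gives the stated bounds on $\Sigma$.

By \eqref{eq_memory}, replacing $e_k$ by $e_k^{(N)}$ changes $v_k$ by $O(\zeta)$ in $L^1$, and $M_{k+1}(h)$ by at most $\zeta$ in $L^2$. Here the constant may depend on $h$. Given $\mu$, the modified variances form a stationary $N$-dependent sequence. By \eqref{eq_dom}, they and the squared modified martingale differences are dominated by integrable variables whose laws do not depend on $\mathcal L$.

Truncation and Chebyshev's inequality thus give a law of large numbers for the modified variances, uniformly over $\LL$. Letting $\zeta\to0$, we find that $n^{-1}\sum_{k=0}^{n-1}v_k-\Sigma\to0$ in $L^1$ uniformly over $\LL$, and that $M_1(h)^2$ is uniformly integrable over $\LL$.

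Since $\Sigma\ge\|h\|^2$ is $\F_0$-measurable, the variables $M_k(h)/\sqrt{n\Sigma}$ form a martingale difference array. It satisfies Lindeberg's condition, and on each block the sum of its conditional variances tends to $1$ in probability. The martingale CLT (Hall and Heyde, 1980, Corollary 3.1) and the Cram\'er-Wold device show that its block sums converge to $\mathcal N(0,\mathrm{Id}_b)$. Step 2 completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor_ci}}

The event $\{\vartheta^*\in\mathrm{CI}_{\omega,n}\}$ states that $(\hat\vartheta_i-\vartheta^*)_{i\le b}$ lies in a closed cone $\mathcal C\subset\RR^b$. Under $\mathcal N(0,\mathrm{Id}_b)$, both $\mathcal C$ and its interior have probability $1-\omega$.

For each $n$, choose an admissible sequence with $s\to\infty$ that attains the $\limsup$. By Theorem~\ref{thm_linear}, we may assume that it has a limit $\mathcal L_n\in\LL$. By the portmanteau theorem, every limit point of the coverage probability lies between the probabilities, under $\mathcal L_n$, that $(\sum_{k\in B_i}\langle e_k^\circ,h\rangle)_{i\le b}$ belongs to the interior of $\mathcal C$ and to $\mathcal C$. These events are unchanged when the vector is divided by $\sqrt{n\Sigma}$. By Theorem~\ref{thm_clt}, both probabilities tend to $1-\omega$ as $n\to\infty$.\qed

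\end{document}
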